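# Almost Global Synchronization of Bounded-degree Networks at a Size-independent Coupling Strength via Event-triggered Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study identical, globally Lipschitz systems that are coupled in all components by sampled-and-held diffusion on a connected undirected graph. Only the event times are designed. We prove that a coupling strength of $K_*$ times the Lipschitz constant suffices for exponential synchronization from almost every initial state, where $K_*$ depends only on the node dimension and the maximum degree. The decay rate and the minimum inter-event time are also independent of the network size. The rule uses a common clock, labels computed once from the graph, and exact data from a bounded number of hops at discrete times. It does not use the node dynamics. Persistent coupling, in contrast, can require a strength of order $m^2$ on a ring of $m$ nodes. We also show that large transients cannot be avoided, and that "almost every" cannot in general be replaced by "every" for deterministic rules that do not use the node dynamics. The constants are not explicit.

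## I. Introduction

Whether diffusively coupled systems synchronize is usually decided by the product of the coupling strength $c$ and the algebraic connectivity $\lambda_2$. This product must outweigh the instability of a single node [1]–[4]. On rings and grids, $\lambda_2$ tends to zero as the network grows. A fixed coupling strength can therefore hold together only a bounded number of unstable nodes.

Event-triggered coupling was introduced to save updates [5], [6]. Lu, Han and Chen [7] let each nonlinear node hold its diffusion term between its own events. They obtained synchronization under the condition $c\lambda_2>\alpha$ known for persistent coupling, where $\alpha$ measures the instability of a node. They also asked how the number of updates depends on the network structure. Their rules, like most event-triggered designs, keep the held term close to the persistent one, and so inherit its dependence on $\lambda_2$.

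Several works improve on static coupling by other means. On-off and state-dependent uncoupling enlarge the stable range of coupling strengths, notably by removing its upper limit [8], [9]. Modulated weights can beat every static network with the same budget [10]. A Floquet analysis of switching at intermediate rates is given in [11]. Thresholds or rates independent of the network size were obtained for directed trees in [12] and for lattices with asymmetric weights in [13]. All these works change the weights or switch the links.

Here the model of [7] is left unchanged, with identity inner coupling, and we ask how much the event times alone can achieve. The answer is that they can remove $\lambda_2$ from the synchronization condition. Let the node dynamics have global Lipschitz constant $L_f$. Theorem 3 gives a local rule that synchronizes almost every initial state whenever

$$c\ge K_*L_f ,$$

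where $K_*$ depends only on the node dimension and the maximum degree. The update rate per node is independent of the network size. For initial states drawn uniformly from the unit cube, $O(D+\log(1/\nu))$ updates per node give accuracy $\nu$ at any fixed confidence level, where $D$ is the diameter. The rule needs a common clock, a one-time labeling of the graph, and exact local data. We know of no earlier size-independent threshold obtained by choosing only the sampling times.

The mechanism is overshoot. By holding their coupling terms for a long time, a few adjacent nodes can sustain an oscillation. They can use it to move a nearby node to a prescribed position and make its diffusion term vanish at the moment it samples. Each part of the network can thus be made to copy its parent in a spanning tree, although the coupling is undirected.

The advantage of a directed tree comes from [12]. We also use polynomial step sequences, familiar from finite-time consensus [14], a standard argument for control systems on Lie groups [15], and a scale that first grows and then shrinks, as in quantized control [16].

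Section II gives the model and some limits that hold even with continuous monitoring. Section III constructs the rule, which needs only discrete monitoring. Section IV contains examples, and Section V concludes.

## II. Continuous-time Monitoring

Consider a connected undirected graph with node set $V$, $m\ge2$ nodes, unit weights, degrees at most $\Delta$ (where $\Delta\ge2$), and diameter $D$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. The states $x^i\in\mathbb R^n$ obey

$$\dot x^i(t)=f(x^i(t))+c\,u^i(t),\qquad u^i(t)=q^i(t^i_k)\quad\text{for } t^i_k\le t<t^i_{k+1}, \tag{1}$$

where $q^i=\sum_{j\sim i}(x^j-x^i)$ and $t^i_0=0$. This is the system of [7] with $\Gamma=I_n$. Persistent coupling means $u^i(t)=q^i(t)$.

The map $f$ is globally Lipschitz with constant $L_f$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Put

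$$S(t)=\max_{i,j}\|x^i(t)-x^j(t)\|.$$

The system *synchronizes* if the events do not accumulate in finite time and $S(t)\to0$.

In this section, a rule may observe the whole network at all times.

**Theorem 1.** *Let $f(x)=\alpha x$ with $\alpha>0$.*

1. *If $c\lambda_2\le\alpha$, then persistent coupling, and every rule whose event times are common to all nodes, fail to synchronize from almost every initial state. For any $c$, the same holds for a common period $h$ with $\tanh(\alpha h/2)\ge\lambda_2/\lambda_m$.*
2. *If $2c\Delta<\alpha$ and $S(0)>0$, then no choice of event times synchronizes (1).*
3. *Let $c\ge\alpha$ and $R=\lfloor (D-1)/2\rfloor$. There is a nonempty open set of initial states with $S(0)\le2$ from which every choice of event times gives*
$$S(t)\ge e^{\alpha t}-2e^{-R/2}\qquad\text{for } 0\le t\le R/(10c\Delta).$$

*Proof.* (1). Let $Lv=\lambda v$ with $\lambda>0$ and $v\neq0$, and put $\xi=\sum_i v_ix^i$. Synchronization forces $\xi\to0$, while $\xi(0)\ne0$ for almost every initial state. Persistent coupling gives $\dot\xi=(\alpha-c\lambda)\xi$. Between common events,

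$$\xi(t_k+h)=\big[1+(1-c\lambda/\alpha)(e^{\alpha h}-1)\big]\xi(t_k).$$

If $c\lambda_2\le\alpha$, take $\lambda=\lambda_2$. Then $\|\xi\|$ never decreases. If $c\lambda_2>\alpha$ and $\tanh(\alpha h/2)\ge\lambda_2/\lambda_m$, then $c\lambda_m/\alpha>\coth(\alpha h/2)$. The bracket for $\lambda=\lambda_m$ is then less than $-1$.

(2). Suppose that $\bar S=\sup_tS(t)$ is finite. Then $\|u^i\|\le\Delta\bar S$, and boundedness gives

$$x^i(t)-x^j(t)=-c\int_t^\infty e^{-\alpha(t'-t)}\big(u^i(t')-u^j(t')\big)\,dt'.$$

Hence $\bar S\le 2c\Delta\bar S/\alpha$, a contradiction.

(3). Take nodes $p,p'$ at distance $D$, so that the balls of radius $R$ around them are disjoint. Let $b$ be a unit vector. Start each node within distance $e^{-R}/2$ of $b$ on the ball around $p'$, and within that distance of $0$ elsewhere. Put

$$\phi(t)=\max_{t'\le t}\max_i e^{-\operatorname{dist}(i,p)}\|x^i(t')\|.$$

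Then $\phi(0)\le e^{-R}$ and $e^{-\operatorname{dist}(i,p)}\|u^i(t)\|\le(1+e)\Delta\phi(t)$. Gronwall's inequality gives $\|x^p(t)\|\le e^{-R+5c\Delta t}\le e^{-R/2}$. The functions $x^i-e^{\alpha t}b$ also solve (1) with the same event times. The same argument gives $\|x^{p'}(t)-e^{\alpha t}b\|\le e^{-R/2}$. ∎

The next theorem explains why an exceptional set of initial states must be allowed.

**Theorem 2.** *Let the graph be a ring with $m\ge6$ nodes, let $n=3$, and let $0<c\le L_fm/(16\pi)$. Consider any deterministic causal rule that does not depend on $f$, except possibly through $L_f$. There are an $L_f$-Lipschitz map $f$ and an initial state for which (1) does not synchronize.*

*Proof.* Here $\lambda_2=4\sin^2(\pi/m)\le1$ and $8c\sqrt{\lambda_2}\le L_f$. Let $p^1,\dots,p^m\in\mathbb R^2$ be the successive vertices of a regular polygon on the unit circle. They are at least $\sqrt{\lambda_2}$ apart, and $\|p^{j-1}-2p^j+p^{j+1}\|=\lambda_2$.

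Set $\omega=32c^2\lambda_2/L_f$. Run the rule on the auxiliary states $x^j(t)=(\xi^j(t),\omega t)$, where

$$\dot\xi^j=g^j+cu^j,\qquad g^j=-8c(\xi^j-p^j),\qquad \xi^j(0)=p^j.$$

The third component of $u^j$ is zero and is omitted. As long as all $\|u^j\|\le2\lambda_2$, we have $\|\xi^j-p^j\|\le\lambda_2/4$, and hence $\|q^j\|\le2\lambda_2$. By induction over the events, these bounds always hold. Therefore $\|g^j\|\le2c\lambda_2$ and $\|\dot g^j\|\le L_f\omega$.

On these trajectories, define $f(\xi^j(t),\omega t)=(g^j(t),\omega)$. The bound on $\dot g^j$ gives the Lipschitz inequality along each trajectory. Points on different trajectories are at least $\sqrt{\lambda_2}/2$ apart, while the values of $f$ differ by at most $4c\lambda_2\le L_f\sqrt{\lambda_2}/2$.

By Kirszbraun's theorem [17], a Lipschitz map from a subset of $\mathbb R^3$ to $\mathbb R^3$ extends to $\mathbb R^3$ with the same constant. For such an extension, the auxiliary trajectory is the solution of (1) under the given rule. It satisfies $S(t)\ge\sqrt{\lambda_2}/2$ throughout its existence. ∎

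**Remark 1.** Thus, at a size-independent coupling strength, a deterministic rule that does not use $f$ must in general be asynchronous, must allow large transients, and must exclude some initial states. The next section shows that such a rule exists.

## III. Discrete-time Monitoring

Rescale time so that $c=1$. The Lipschitz constant becomes $\epsilon=L_f/c$, and we assume $\epsilon\le1$. The *ideal system* is (1) with $f=0$. All event times will be planned for the ideal system.

For $B\subset V$, let $\partial B$ be the set of nodes outside $B$ with a neighbor in $B$, and let $\bar B=B\cup\partial B$. Write $x_B,q_B,u_B$ for the matrices with rows $x^i,q^i,u^i$, $i\in B$. If $B\ne V$, the principal submatrix $A_B=L_{BB}$ is positive definite. Define the *frame* of $B$ as the $|B|\times n$ matrix

$$z_B=q_B+A_B^{-1}L_{B,\partial B}\,u_{\partial B},\qquad\text{where } q_B=-A_Bx_B-L_{B,\partial B}\,x_{\partial B}. \tag{2}$$

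It is unchanged by a common translation of the states. Given the states and held values on $\partial B$, the matrices $z_B$ and $x_B$ determine each other.

A *schedule on $B$* is a choice of event times on a finite interval such that all nodes of $B$ update at both ends, while the nodes of $\partial B$ hold their values throughout. These held values are the ones used in (2). During a schedule, the ideal system satisfies

$$\dot z_B=-A_B\hat z_B, \tag{3}$$

where row $i$ of $\hat z_B$ is row $i$ of $z_B$ at the latest event of node $i$. Hence a schedule multiplies $z_B$ on the left by a matrix that does not depend on the states. We say that it *realizes* this matrix. Concatenating schedules multiplies their matrices.

**Lemma 1.** *Given $N$, $\Delta$ and $\kappa\ge1$, there are $T_0\ge\tau>0$ with the following property. Let $B\ne V$ be connected with $|B|\le N$, and let $T\ge T_0$. Every invertible $M$ with $\|M\|,\|M^{-1}\|\le\kappa^2$ is realized by a schedule of length $T$ whose inter-event times are at least $\tau$.*

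*In particular, if two frames have all $n$ singular values in $[s/\kappa,\kappa s]$ for some $s>0$, such a schedule steers the ideal system from the first to the second.*

*Proof.* Only finitely many matrices $A=A_B$ occur, so it suffices to treat one.

*Step 1: functions of $A$.* A common holding interval of length $h$ realizes $I-hA$. Let $\mu_1,\dots,\mu_r$ be the distinct eigenvalues of $A$, and let $y_1,\dots,y_r$ be real numbers. For large $h_0$, let $p$ be the polynomial of degree at most $r$ with

$$p(0)=1,\qquad p(\mu_l)=y_l/(1-h_0\mu_l).$$

As $h_0\to\infty$, it tends to $\prod_l(1-\mu/\mu_l)$, whose roots are simple and positive. For large $h_0$ we can therefore write $p(\mu)=\prod_l(1-h_l\mu)$, where $h_l>0$ is continuous in $h_0$ and tends to $1/\mu_l$.

The common intervals $h_0,h_1,\dots,h_r$ realize the function of $A$ with values $y_l$. Their total length is continuous in $h_0$ and unbounded. In particular, $I$ is realized in every sufficiently large length, with inter-event times bounded below.

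*Step 2: one extra event.* Let $P_j=e_je_j^\top$. Take a common interval of length $h=h_1+h_2$, and let node $j$ alone update once more, at time $h_1$. By (3), this realizes

$$I-hA+\theta AP_jA,\qquad \theta=h_1h_2\in(0,h^2/4].$$

By Step 1, we may multiply by $A^{-1}$ on the left and by $(I-hA)^{-1}A$ on the right. This realizes $I+\theta P_jQ$, where $Q=A^2(I-hA)^{-1}$.

As $h\to\infty$, we have $hQ\to-A$. Fix $h$ so large that the symmetric matrix $Q$ is negative definite, $Q_{jk}\ne0$ for adjacent $j,k\in B$, and $h^2|Q_{jj}|\ge12$ for all $j$. The matrix $\Pi_j=P_jQ/Q_{jj}$ is idempotent of rank one. Put

$$G_j(\rho)=I+(\rho-1)\Pi_j .$$

Then $G_j(\rho)G_j(\rho')=G_j(\rho\rho')$ and $I+\theta P_jQ=G_j(1+\theta Q_{jj})$. So all $G_j(\rho)$ with $-2\le\rho\le-1/2$ are realized in bounded length. Their inter-event times are bounded below, since $h_1,h_2\ge\theta/h$ and $\theta\ge 3/(2|Q_{jj}|)$. Call these matrices *elementary*. Their finite products form a group $\mathcal H$ that contains every $G_j(\rho)$ with $\rho\ne0$.

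*Step 3: $\mathcal H$ is the general linear group.* Let $\mathcal W$ be the linear span of the matrices $g\Pi_jg^{-1}$ with $g\in\mathcal H$ and $j\in B$. It is invariant under conjugation by $G_j(e^t)=e^{t\Pi_j}$, and hence under commutators with $\Pi_j$.

The matrices $X_{jk}=e_je_k^\top Q$ form a basis of all matrices. They satisfy $X_{jk}X_{lp}=Q_{kl}X_{jp}$, and $X_{jj}=Q_{jj}\Pi_j\in\mathcal W$. We compute

$$\begin{aligned}
[X_{jj},X_{kk}]&=Q_{jk}(X_{jk}-X_{kj}),\\
[X_{jj},X_{jk}-X_{kj}]&=Q_{jj}(X_{jk}+X_{kj})-2Q_{jk}X_{jj},\\
[X_{jk},X_{ll}]&=Q_{kl}X_{jl}-Q_{lj}X_{lk}.
\end{aligned}$$

The first two identities give $X_{jk}\in\mathcal W$ for adjacent $j,k$. The third gives $X_{jl}\in\mathcal W$ whenever $X_{jk}\in\mathcal W$ and $l\sim k$. Since $B$ is connected, $\mathcal W$ contains every matrix.

Choose a basis of the form $g_p\Pi_{j_p}g_p^{-1}$. By the inverse function theorem, the products $\prod_pg_pG_{j_p}(e^{t_p})g_p^{-1}$ with $|t_p|<1$ cover an open neighborhood $\mathcal O$ of $I$. They use boundedly many elementary factors. Thus $\mathcal H$ is an open subgroup, so it contains all matrices of positive determinant. It also contains $G_j(-1)$, whose determinant is $-1$. Hence it contains every invertible matrix.

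The set of matrices in the statement is compact, so finitely many translates $g\mathcal O$ cover it. Each of its members is therefore a product of boundedly many elementary factors. Appending a realization of $I$ makes the length exactly $T$.

Finally, let $z,z'$ be two frames as stated. Define $M$ by $Mz=z'$ on the column space of $z$, and as an isometry between the orthogonal complements of the two column spaces. Then $\|M\|,\|M^{-1}\|\le\kappa^2$. ∎

The next lemma transfers plans from the ideal system to (1).

**Lemma 2.** *Consider two solutions of (1) on $\bar B$ over $[t_0,t_0+T]$ with the same event times. Suppose that all nodes of $B$ update at $t_0$ and that $\partial B$ holds its values. Let $(\tilde x,\tilde u)$ be their difference, and let $\phi_0$ bound $\|\tilde x^i(t_0)\|$ on $\bar B$ and $\|\tilde u^i\|$ on $\partial B$.*

*Then, at each node of $\bar B$, $(\tilde x,\tilde u)$ is bounded by $K\phi_0$. It differs by at most $K\epsilon\phi_0$ from the ideal solution with the same initial data and event times. Here $K$ depends only on $T$ and $\Delta$.*

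*Proof.* Let $\phi(t)$ be the larger of $\phi_0$ and the maximum of $\|\tilde x^i\|$ over $\bar B$ up to time $t$. Let $\psi(t)$ be the corresponding maximum of the deviation from the ideal states. The held differences are at most $2\Delta\phi$, and their deviations are at most $2\Delta\psi$. Hence

$$\phi(t)\le\phi_0+(1+2\Delta)\int_{t_0}^t\phi,\qquad \psi(t)\le\int_{t_0}^t(\epsilon\phi+2\Delta\psi).$$

Apply Gronwall's inequality twice. ∎

The second solution will often be a *synchronous* one, that is, $x^i=y$ and $u^i=0$ for all $i$, where $\dot y=f(y)$. It solves (1) for any event times.

### A. Cells and cores

Choose a maximal set of *centers* at mutual distances at least $2n+3$. Assign each node to its nearest center, breaking ties by a fixed order of the centers. This gives the *cells* $U_a$.

A shortest path from a node to its center stays in its cell, so cells are connected. A cell contains the ball of radius $n+1$ around its center and lies in the ball of radius $2n+2$. In particular, $|U_a|\le N:=\Delta^{2n+3}$.

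Assume for now that there are at least two cells. In each cell choose a connected *core* $C_a$ of $n+1$ nodes containing the center. Then $\bar C_a\subset U_a$, so no core node has a neighbor in another cell.

Color the cells with $\chi=N\Delta+1$ colors so that adjacent cells have different colors. Choose a breadth-first spanning tree of the graph of cells, with levels $\ell(a)$ and height $H\le D$. The levels of adjacent cells differ by at most one.

Each non-root cell has an *anchor* $o_a\in\partial U_a$, chosen in its parent cell. The anchor $o$ of the root is any of its own non-core nodes.

We say that a frame *has size $s$* if its $n$ singular values lie in $[s/4,4s]$. Let $J$ be the $(n+1)\times n$ matrix obtained by adding a zero row to $I_n$. The following lemma shows that a core can reset its entire cell.

**Lemma 3.** *There are $T_1,\tau>0$, depending only on $n$ and $\Delta$, such that for each $T\ge T_1$ there is $\beta=\beta(n,\Delta,T)>0$ with the following property. Let $U$ be a cell with core $C$. Suppose that $z_C$ has size $s$ and that*

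$$\|x^i\|,\ \|u^i\|\le\beta s\qquad(i\in\bar U\setminus C).$$

*Let $\partial U$ hold its values. Then event times on $U$ can be chosen so that, after time $T$, the ideal system satisfies*

$$x^i=u^i=0\quad(i\in U\setminus C),\qquad z_C=sJ.$$

*All nodes of $U$ update at the start, and all inter-event times are at least $\tau$. The core updates at the end, and the other nodes have no event in the last $\tau$ time units.*

*Proof.* Extend a spanning tree of $C$ to one of $U$, and remove leaves outside $C$ one at a time. This gives connected sets

$$U=B_0\supset B_1\supset\dots\supset B_p=C,\qquad B_l=B_{l-1}\setminus\{j_l\}.$$

Each $j_l$ has a neighbor $i_l\in B_l$. Stage $l$ will be a schedule on $B_{l-1}$ after which $x^{j_l}=u^{j_l}=0$. Node $j_l$ then stops updating and stays at $0$.

Put $\beta'=\beta(1+T)$, which we take to be small. The nodes of $\partial U$ move at known constant velocities. During stage $l$, all states and held values on $\partial B_{l-1}$ are therefore at most $\beta's$ in norm. In this proof, the constants in $O(\cdot)$ depend only on $n$ and $\Delta$, and not on $T$.

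Since $|B_{l-1}|\ge n+2$, there is a matrix $W_l$ with $n$ orthonormal columns in the subspace

$$\Big\{v\in\mathbb R^{B_{l-1}}:\ v_{j_l}=0,\ \sum_{i\in B_l,\ i\sim j_l}v_i=0\Big\}.$$

The target of stage $l$ is

$$x_{B_{l-1}}=sW_l+e_{i_l}b_l^\top,\qquad b_l=-\sum_{i\notin B_{l-1},\ i\sim j_l}x^i,$$

where the sum is evaluated at the end of the stage. At this target, $x^{j_l}=q^{j_l}=0$. The final update of the stage then gives $u^{j_l}=0$, as required.

It remains to check that Lemma 1 applies. By (2), the target corresponds to the frame $-sA_{B_{l-1}}W_l+O(\beta's)$. The next stage starts from the frame $-sA_{B_l}W_l'+O(\beta's)$, where $W_l'$ is $W_l$ without its zero row $j_l$.

At the start of stage 1, (2) gives $x_C=O(s)$, and hence $z_U=O(s)$. The rows of $z_U$ indexed by $C$ equal $z_C+O(\beta s)$. So the least singular value of $z_U$ is at least $s/4-O(\beta s)$.

The matrices $A_{B_l}$ come from a finite list of positive definite matrices. For small $\beta'$, all these frames therefore have singular values in $[s/\kappa,\kappa s]$, with $\kappa=\kappa(n,\Delta)$.

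Take $T_0$ and $\tau$ from Lemma 1, and put $T_1=(N+1)T_0$. Give each of the $p$ stages length $T_0$. In the remaining time, which exceeds $T_0$, steer $z_C$ to $sJ$ by a schedule on $C$. ∎

### B. The updating scheme

We fix the constants in the following order. All of them depend only on $n$ and $\Delta$.

First, put $d=n(n+1)$. The unit sphere of $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$ has a $1/\Lambda$-net $\mathcal N$ of $O(\Lambda^{n-1})$ unit vectors. Fix $\Lambda\ge16$ so large that

$$|\mathcal N|\,(16/3)^d\,\Lambda^{-n}\le1/2. \tag{4}$$

For $v\in\mathcal N$, put $M_v=4\big(I+(\Lambda-1)vv^\top\big)$.

Second, fix $T\ge1$ and $\tau$ for which both Lemma 3 and Lemma 1 with $\kappa=\Lambda$ apply. For each core, fix one schedule of length $T$ for each of the matrices $4I$ and $M_v$.

Third, with $\beta$ from Lemma 3, put

$$\eta=\min\{\beta/33,\ 1/100\},\qquad \eta'=\eta/(100\chi T).$$

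The bound on $\epsilon$ is chosen last. We always assume $\epsilon\chi T\le1/10$.

*Slot* $k$ is the interval $[kT,(k+1)T]$. At its start, the center of cell $a$ collects the relative states on $\bar U_a$ and the values held there just before that time. For $k=0$ it uses the initial held values. It computes $z_a=z_{C_a}$ and

$$w_a=\max_{i,j\in\bar U_a\setminus C_a}\|x^i-x^j\|+4T\max_{i\in\bar U_a\setminus C_a}\|u^i\|.$$

It then assigns the event times of its cell for that slot as follows.

1. **Growth phase.** In slot $k$, put $s_a=16^{\ell(a)+k}$. Non-core nodes keep the values sampled at time $0$. The cell becomes *ready*, and remains so, at the first slot at which
$$w_a\le\eta's_a\quad\text{and all singular values of } z_a \text{ lie in } [s_a/\Lambda,\ s_a]. \tag{5}$$
A ready cell steers $z_a$ to $16s_aJ$. A cell that is not ready realizes $M_v$ on its core, for the first $v\in\mathcal N$ with $\|v^\top z_a\|\le2s_a/\Lambda$. If there is no such $v$, it realizes $4I$.

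2. **Switch.** A ready cell that has heard from all its children notifies its parent. Messages cross one tree edge per slot. When the root is ready and has heard from all its children, say at slot $k$, it sends $k^*=k+H+1$ down the tree. All cells switch at slot $k^*$.

3. **Decay phase.** From slot $k^*$ on, the slots are grouped into *rounds* $r=0,1,\dots$ of $\chi$ slots, one for each color. In round $r$, put $s_a=16^{\ell(a)+k^*}2^{-r}$. In the slot of its own color, cell $a$ performs the *reset* of Lemma 3 with $s=s_a$, taking the current state of its anchor as the origin. In the other slots, only its core updates, and it steers $z_a$ to $s_aJ$.

If a hypothesis of Lemma 1 or Lemma 3 fails, the core realizes $I$. We shall see that this never happens for small $\epsilon$. The condition $\bar C_a\subset U_a$ and the coloring ensure that the boundary of each active set holds its values, as these lemmas require.

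If there is only one cell, the scheme is instead common periodic updating with period $1/(2\Delta)$.

The scheme is deterministic and does not involve $f$. Data travel at most $4n+5$ hops, and only at the starts of slots. We state the result in the original time units.

**Theorem 3.** *For every $n\ge1$ and $\Delta\ge2$ there are positive constants $K_*,K_0,\tau,\gamma$, depending only on $n$ and $\Delta$, with the following property. Let the graph be connected with degrees at most $\Delta$, let $f$ be globally $L_f$-Lipschitz, and let $c>0$ satisfy $c\ge K_*L_f$. Then system (1) under the above scheme satisfies:*

1. *For every initial state, all inter-event times are at least $\tau/c$.*
2. *For Lebesgue-almost every initial state,*
$$\sup_{t\ge0}\ e^{\gamma ct}\Big(S(t)+\max_i\|u^i(t)\|\Big)<\infty .$$
3. *Let the initial states be independent and uniform on $[0,1]^n$, and let $\delta,\nu\in(0,1)$. With probability at least $1-\delta$, we have $S(t)\le\nu$ for all*
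$$t\ge t_*=\frac{K_0}{c}\Big(D+\log\frac1{\delta\nu}\Big).$$
*Up to time $t_*$, each node updates at most $1+ct_*/\tau$ times.*

### C. Proof of Theorem 3

We return to $c=1$ and assume first that there are at least two cells. From now on, $K$ denotes constants that depend only on $n$ and $\Delta$.

Suppose that a core runs a schedule realizing $M$ for one slot, and let $z_a^+$ be the resulting frame. Compare the solution with the synchronous solution through a node of $\partial C_a$. Lemma 2 and (2) give

$$\|z_a^+-Mz_a\|\le K\epsilon\,(\|z_a\|+w_a). \tag{6}$$

For the difference of two solutions that run the same schedule, they give

$$\|\tilde z_a^+-M\tilde z_a\|_F\le K\epsilon\,(\|\tilde z_a\|_F+\tilde w),\qquad \tilde w=\max_{i\in\partial C_a}\big(\|\tilde x^i\|+4T\|\tilde u^i\|\big). \tag{7}$$

During the growth phase, each non-core node obeys $\dot x^i=f(x^i)+u^i$ with constant $u^i$. By Gronwall's inequality, both $w_a$ and $\tilde w$ then grow by a factor of at most $\frac32e^{\epsilon T}\le2$ per slot.

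The main difficulty is that the error in (6) can exceed the least singular value of $z_a$. So $f$ might keep the frame nearly singular forever. A volume estimate shows that this happens only on a null set.

**Lemma 4.** *Let $\epsilon$ be sufficiently small in terms of $n$ and $\Delta$. Fix $S_0>0$, a cell $a$, and the initial states outside $C_a$. Let $\Omega_k\subset\mathbb R^d$ be the set of $X=x_{C_a}(0)$ for which $S(0)\le S_0$ and the cell is not ready at slot $k$. Then*

$$\operatorname{vol}\Omega_k\le K(S_0)\,16^{d\ell(a)}\,2^{-k},$$

*where $K(S_0)$ depends only on $n$, $\Delta$ and $S_0$.*

*Proof.* The growth phase continues as long as the cell is not ready. During this time, the chosen matrix satisfies $\|Mz_a\|\le4\|z_a\|+8s_a$. For $K\epsilon\le1$, (6) gives

$$\frac{\|z_a^+\|}{16s_a}\le\frac5{16}\,\frac{\|z_a\|}{s_a}+\frac12+\frac{w_a}{16s_a}.$$

Initially $\|z_a\|+w_a\le KS_0$ and $s_a\ge1$. The ratio $w_a/s_a$ shrinks by a factor of at least $8$ per slot. Since $5/16+1/2<1$, there is $k_0=k_0(n,\Delta,S_0)$ such that

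$$w_a\le\eta's_a,\qquad\|z_a\|\le s_a \tag{8}$$

at every slot from $k_0$ on at which the cell is not ready.

At such a slot, the failure of (5) means that the least singular value of $z_a$ is below $s_a/\Lambda$. The same is then true of the square matrix formed by its first $n$ rows. Hence some unit vector $v_0\in\mathbb R^n\times\{0\}$ has $\|v_0^\top z_a\|<s_a/\Lambda$. By (8), a nearest point $v\in\mathcal N$ has $\|v^\top z_a\|\le2s_a/\Lambda$. So from slot $k_0$ on, only the matrices $M_v$ are used.

Let $k\ge k_0$. Split $\Omega_k$ according to the sequence $M^{(0)},\dots,M^{(k-1)}$ of matrices used. There are at most $(|\mathcal N|+1)^{k_0}|\mathcal N|^{k-k_0}$ pieces. Fix one piece $Y$. For $X\in Y$, let $\Phi_j(X)$ be the frame at the start of slot $j$.

All nodes sample at time $0$, so (2) gives

$$\Phi_0(X)=-A_{C_a}^{-1}\big(L^2x(0)\big)_{C_a}.$$

This map is affine in $X$. It has a $K$-Lipschitz inverse, because $(L^2)_{C_aC_a}\succeq A_{C_a}^2$.

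Take two points of $Y$, and denote differences by tildes. At slot $0$ we have $\tilde w\le K_1\|\tilde\Phi_0\|_F$ for some $K_1=K_1(n,\Delta)$. Take $\epsilon$ so small that $K\epsilon(1+K_1)\le1$ in (7).

Suppose that $\tilde w\le K_1\|\tilde\Phi_j\|_F$ at slot $j$. Then (7) gives $\|\tilde\Phi_{j+1}-M^{(j)}\tilde\Phi_j\|_F\le\|\tilde\Phi_j\|_F$. Since $\|(M^{(j)})^{-1}\|\le1/4$, it follows that

$$\|(M^{(j)})^{-1}\tilde\Phi_{j+1}\|_F\ge\tfrac34\|\tilde\Phi_j\|_F. \tag{9}$$

In particular, $\|\tilde\Phi_{j+1}\|_F\ge3\|\tilde\Phi_j\|_F$. As $\tilde w$ at most doubles, the supposition holds at slot $j+1$. By induction, (9) holds for all $j<k$.

Thus $\Phi_j(Y)$ is the image of $(M^{(j)})^{-1}\Phi_{j+1}(Y)$ under a $4/3$-Lipschitz map. In outer Lebesgue measure,

$$\operatorname{vol}\Phi_j(Y)\le(4/3)^d\,|\det M^{(j)}|^{-n}\operatorname{vol}\Phi_{j+1}(Y).$$

The factor is $3^{-d}$ for $4I$, and $3^{-d}\Lambda^{-n}$ for $M_v$. By (8), $\operatorname{vol}\Phi_k(Y)\le K16^{d(\ell(a)+k)}$. Summing over the pieces gives

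$$\operatorname{vol}\Omega_k\le K(S_0)\,16^{d\ell(a)}\big(|\mathcal N|(16/3)^d\Lambda^{-n}\big)^{k-k_0}.$$

Now use (4). For $k<k_0$, the bound follows from $S(0)\le S_0$ after enlarging $K(S_0)$. ∎

**Lemma 5.** *Let $\epsilon$ be sufficiently small in terms of $n$ and $\Delta$, and suppose that every cell becomes ready. Then, at the start of each round and for each cell $a$, the frame $z_a$ has size $s_a$ and*

$$\|x^i-x^o\|\le\eta s_a,\qquad\|u^i\|\le\eta's_a\qquad(i\in U_a\setminus C_a). \tag{10}$$

*Moreover, throughout round $r$,*

$$S(t)+\max_i\|u^i(t)\|\le K\,16^{H+k^*}2^{-r}. \tag{11}$$

*Proof.* Once a cell is ready, the inequality $w_a\le\eta's_a$ persists through the growth phase. Lemma 1 allows the steering to $16s_aJ$, and by (6) the error is at most $K\epsilon s_a$. Hence $z_a$ has size $s_a$ at each later slot, up to and including $k^*$.

At slot $k^*$, follow the anchors from cell $a$ to the root. For $i\in U_a\setminus C_a$, this gives

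$$\|x^i-x^o\|\le\eta's_a(1+16^{-1}+16^{-2}+\cdots)\le\eta s_a.$$

Also $\|u^i\|\le w_a\le\eta's_a$. So the first claim holds for round $0$.

Assume that it holds at the start of some round. Let $y$ solve $\dot y=f(y)$, with $y=x^o$ at that time. Until its cell is reset, a non-core node of cell $a$ holds its value, and so

$$\|x^i-y\|\le e^{1/10}(\eta+\chi T\eta')s_a\le2\eta s_a,\qquad\|u^i\|\le\eta's_a. \tag{12}$$

We prove two statements by induction over the slots of the round. First, every slot ends with $\|z_a-s_aJ\|\le s_a/2$ for every cell. Second, from the end of the reset of cell $a$ to the end of the round,

$$\|x^i-y\|\le\eta s_a/4,\qquad\|u^i\|\le\eta's_a/2\qquad(i\in U_a\setminus C_a). \tag{13}$$

At the start of a slot, every non-core node satisfies (12) or the stronger (13), and $z_a$ has size $s_a$. The cells adjacent to $a$ have scales at most $16s_a$. Hence $w_a\le64(\eta+T\eta')s_a\le s_a$. If the slot does not have the color of $a$, Lemma 1 applies, and (6) gives $\|z_a^+-s_aJ\|\le K\epsilon s_a\le s_a/2$.

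Suppose that the slot has the color of $a$. At its start, the anchor is within $\eta s_a/8$ of $y$. For a non-root cell, this holds because the parent has scale $s_a/16$. For the root, it holds because $x^o$ started on $y$ and has drifted from it by at most $e^{1/10}\chi T\eta's_a$.

Consequently, the nodes of $\bar U_a\setminus C_a$ are within $33\eta s_a\le\beta s_a$ of the anchor. Their held values are at most $16\eta's_a\le\beta s_a$. So Lemma 3 applies.

Let $y_a$ be the synchronous solution through the anchor at the start of the slot. Apply Lemma 2 with $B=U_a$; by (2) we may take $\phi_0=Ks_a$. At the end of the slot,

$$\|z_a-s_aJ\|\le K\epsilon s_a,\qquad \|x^i-y_a\|+\|u^i\|\le K\epsilon s_a\quad(i\in U_a\setminus C_a).$$

These nodes hold their values for the rest of the round. During that time,

$$\|x^i-y\|\le\|x^i-y_a\|+\|y_a-y\|\le e^{1/10}\big(K\epsilon(1+\chi T)+\eta/8\big)s_a .$$

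For small $\epsilon$, both statements follow. This completes the induction over the slots.

At the end of the round, (13) holds in every cell, including the root, whose scale is the smallest. Hence $\|x^i-x^o\|\le\eta s_a/2$. Also, the singular values of $z_a$ lie in $[s_a/2,3s_a/2]$, so $z_a$ has size $s_a/2$. This is the first claim for the next round, in which the scales are halved.

Finally, (2), (12), (13) and the first bound of Lemma 2 give $\|x^i-y\|+\|u^i\|\le Ks_a$ for all $i\in U_a$ throughout the round. This proves (11). ∎

*Proof of Theorem 3.* Choose $K_*$ so large that $\epsilon\le1/K_*$ meets the finitely many smallness conditions used above and below. Each of them involves only $n$ and $\Delta$.

(1). This follows from Lemmas 1 and 3. Core nodes update at every slot boundary. Other nodes update only at time $0$ and during resets.

(2). For fixed schedules, the solution depends continuously on the initial state. Until a cell is ready, its schedules are selected by finitely many inequalities per slot. So the set of initial states for which it is not ready at slot $k$ is a Borel set.

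Apply Lemma 4 and Fubini's theorem, let $k\to\infty$, and take the union over the cells and over integers $S_0$. For almost every initial state, all cells become ready. Then (11) gives the claim with $\gamma=(\ln2)/(\chi T)$.

(3). Here $S(0)\le\sqrt n$. By Lemma 4, the probability that some cell is not ready at slot $k$ is at most $Km16^{dD}2^{-k}$. Since $m\le\Delta^{D+1}$, this is at most $\delta$ for some $k_1\le K(D+\log(1/\delta))$.

If all cells are ready at slot $k_1$, then $k^*\le k_1+2H+1$. By (11), $S(t)\le\nu$ from some round $r\le K(H+k^*+\log(1/\nu))$ onward. This gives $t_*$. The count of updates follows from part 1.

It remains to treat a single cell, in which case $m\le N$. Only finitely many graphs occur, so $\lambda_2$ is bounded below in terms of $n$ and $\Delta$. One ideal period applies $I-L/(2\Delta)$, and $\lambda_m\le2\Delta$. Apply Lemma 2 with $B=V$ and the synchronous solution through the mean state. Each period multiplies the Frobenius norm of the deviations from the mean by at most $1-\lambda_2/(2\Delta)+K\epsilon$, and this norm grows by at most a factor $K$ within a period. For small $\epsilon$, all three claims follow after adjusting the constants. ∎

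**Remark 2.** For fixed $n$ and $\Delta$, Theorem 3 and part 2 of Theorem 1 determine, up to a constant factor, the coupling strength needed to handle all $L_f$-Lipschitz dynamics from almost every initial state. It has order $L_f$ on every connected graph. At $c=K_*L_f$, each node updates at rate $O(L_f)$. By part 1 of Theorem 1, common periodic updating on a ring needs a rate of at least order $L_fm^2$, whatever the value of $c$.

**Remark 3.** Theorem 3 shows what timing can achieve, but the scheme is not a practical design. Its constants come from compactness and are presumably very large. It assumes exact measurements, exact event times and undelayed local messages. The exceptional null set may depend on $f$. The growth phase amplifies even small disagreements, so the result is attractivity and not Lyapunov stability. By part 3 of Theorem 1, however, no rule at $c=K_*L_f$ can avoid transients that are exponential in $D$ on some open set of initial states.

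## IV. Examples

Both examples are analytical.

### A. Rings of Chua circuits

The Chua circuit used in [7] is continuous and piecewise linear, with Jacobian matrices

$$\begin{bmatrix}a&9.78&0\\1&-1&1\\0&-14.97&0\end{bmatrix},\qquad a\in\{-2.445,\ 3.0318\}.$$

Their Frobenius norms are below $18.3$, so we may take $L_f=18.3$. The sufficient condition used in [7] is $c\lambda_2>9.1207$. On a ring of $m$ circuits, it requires $c>0.23\,m^2$.

By Theorem 3 with $n=3$ and $\Delta=2$, the single value $c=18.3K_*$ synchronizes rings of every size from almost every initial state. The minimum inter-event time is the same for all of them.

### B. Consensus

For $f=0$, Theorem 3 applies to every $c>0$. From almost every initial state, the states converge to a common value at exponential rate at least $\gamma c$, on all connected graphs with degrees at most $\Delta$. Persistent coupling has generic rate $c\lambda_2$, which is about $4\pi^2c/m^2$ on a ring. As with the asymmetric weights of [13], the common value need not be the initial average.

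## V. Conclusion

For globally Lipschitz nodes coupled in all components on a graph of bounded degree, the event times alone can remove the algebraic connectivity from the synchronization condition. A local rule with discrete monitoring synchronizes almost every initial state, with a coupling strength, a decay rate and an update rate that do not depend on the network size. For deterministic rules that do not use the node dynamics, exceptional initial states and large transients are in general unavoidable, even with continuous monitoring of the whole network.

We have not treated general inner coupling matrices or persistent noise. We also leave open whether randomized event times can synchronize every initial state with probability one at a size-independent coupling strength.
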